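# Sharp Limits of the Non-Decreasing Positivity Characterization of Path Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Path methods such as Integrated Gradients are justified by a characterization theorem. Lundstrom, Huang, and Razaviyayn showed that completeness, linearity, dummy, and *non-decreasing positivity* (NDP) force an attribution method to be an ensemble of monotone path methods. Their theorem requires NDP on models of unlimited complexity. We study what remains when NDP is required only on a restricted class of models with $n$ features. 1) With NDP on all models of interaction order $k$, a method can give one feature the entire attribution of a non-decreasing model of order four, while no monotone path gives it more than $k/(n-3)+\epsilon$. We prove a matching converse. 2) With NDP up to order $\Omega(n)$, a method can be a constant distance from all monotone ensembles on a quadratic model. 3) With NDP up to order $n-1$ and all seven standard axioms, the characterization still fails on pairwise models. 4) Assuming one-way functions, it fails almost maximally when NDP holds, up to negligible error, on all polynomial-size ReLU networks.

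## 1 Introduction

Attribution methods explain a prediction by dividing it among the input features. There is rarely a ground truth for such a division, so methods are often chosen by the axioms they satisfy. Sundararajan et al. (2017) introduced Integrated Gradients (IG) on these grounds, claiming that a few axioms single out the path methods.

Lundstrom et al. (2022) found that this claim overlooks a difference between the function spaces of cost sharing and of deep learning. They gave a counterexample and repaired the claim by adding the axiom NDP. The repaired theorem has its own dependence on the function space: to conclude anything about one simple model, it assumes NDP on a whole class of smooth models of unlimited complexity. One might hope that NDP on moderately complex models already forces the path form on simple ones, at least approximately. We show that it does not.

**Contributions.** We construct methods that satisfy completeness, linearity, dummy, and affine scale invariance on all models, and NDP on a large class. We then exhibit simple models, inside that class, on which these methods disagree with every ensemble of monotone paths.

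For classes of bounded interaction order the results are unconditional. Theorem 2 finds, for a natural family of classes, the exact fraction of a feature's attribution that a monotone path is guaranteed to reproduce. Theorem 3 gives a constant gap on a quadratic polynomial. Theorem 4 shows that the exact characterization needs NDP at the full order $n$. Theorem 5 treats deep networks of polynomial size under a standard cryptographic assumption.

In Theorems 2, 3, and 5, a single model separates the method from every monotone path. The bounds therefore also cover monotone paths chosen after inspecting the model.

## 2 Background

### 2.1 Attribution Methods and Path Methods

Models are functions $F:[0,1]^n\to\mathbb R$, assumed $C^1$ except in Section 5. A *baseline attribution method* (BAM) assigns a vector $A(x,x',F)\in\mathbb R^n$ to an input $x$, a baseline $x'$, and a model $F$. We write $A(F)$ for $A(\mathbf 1,\mathbf 0,F)$. We call $F$ *normalized* if $F(\mathbf 0)=0$ and $F(\mathbf 1)=1$.

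**Definition 1 (Path Method).** For a continuous path $\gamma$ of finite length from $\mathbf 0$ to $\mathbf 1$, set
$$A_i^\gamma(F)=\int \partial_iF(\gamma(t))\,d\gamma_i(t).$$
The path is *monotone* if every $\gamma_i$ is non-decreasing. A *monotone ensemble* is a map $F\mapsto\int A^\gamma(F)\,d\mu(\gamma)$, where $\mu$ is a probability measure on monotone paths.

If $\gamma$ is monotone and $F$ is $C^1$, non-decreasing, and normalized, then $0\le A_i^\gamma(F)\le1$.

**Definition 2 (Interaction Order).** The class $\mathcal F_k$ of models of *order* $k$ consists of the sums of $C^1$ terms that each depend on at most $k$ features.

For example, a smooth network that averages the outputs of receptive fields of size $k$ lies in $\mathcal F_k$.

### 2.2 What Forces the Path Form?

We use the seven axioms listed by Lundstrom et al. (2022).

1. *Sensitivity(a):* if $x,x'$ differ only in feature $i$ and $F(x)\ne F(x')$, then $A_i\neq0$.
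2. *Implementation invariance:* $A$ depends on $F$ only as a function.
3. *Completeness:* $\sum_iA_i(x,x',F)=F(x)-F(x')$.
4. *Linearity:* $A$ is linear in $F$.
5. *Dummy:* if $F$ does not depend on feature $i$, then $A_i=0$.
6. *Symmetry preserving:* if $F$ is symmetric in features $i,j$, and $x_i=x_j$, $x_i'=x_j'$, then $A_i=A_j$.
7. *Affine scale invariance (ASI):* $A(x,x',F)=A(\Psi x,\Psi x',F\circ\Psi^{-1})$ for invertible affine changes $\Psi$ of one feature.

Let $\Phi(y)=x'+(x-x')\odot y$. A model is *non-decreasing from $x'$ to $x$* if $F\circ\Phi$ is non-decreasing in each coordinate. A BAM satisfies *NDP on a class* if $A(x,x',F)\ge0$ whenever $F$ is in the class and is non-decreasing from $x'$ to $x$.

**Theorem 1** (Friedman, 2004, Thm 1; Lundstrom et al., 2022, Thm 2). *If a BAM satisfies completeness, linearity, dummy, and NDP on all $C^1$ models, then $F\mapsto A(F)$ is a monotone ensemble.*

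We use Theorem 1 only for our converse bounds, and only on non-decreasing models.

### 2.3 Related Results

The closest example is the non-monotone path of Lundstrom et al. (2022, Appendix C). It shows that NDP cannot be dropped, but it violates NDP already on $x_1x_2$. Lundstrom and Razaviyayn (2023) state Theorem 1 for real-analytic models and give further characterizations of IG. Sun and Sundararajan (2011) study axioms on multilinear models. Neither class limits the interaction order.

Discrete versions of Theorem 1 appear in Weber (1988) and Moulin and Vohra (2003), and in choice theory in Falmagne (1978). Falmagne's theorem needs extra inequalities when data are missing; see Kono et al. (2025). The familiar small obstruction is a cycle: no ordering of three features awards $x_1x_2$ to feature 1, $x_2x_3$ to feature 2, and $x_3x_1$ to feature 3.

Charikar et al. (2009) construct distributions of orderings that are consistent on sets of size $n^{\Omega(1)}$ but far from any global distribution. Our requirement is different. NDP on $\mathcal F_k$ covers every non-decreasing sum, including sums whose individual terms are not non-decreasing.

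Several of our tools are borrowed. Hiding a coset from small sets of coordinates is the idea of Shamir (1979), and linear constraints play a similar role in Schoenebeck (2008). Theorem 3 uses the graph of Feige et al. (1996) and the feedback arc set gadget of Karp (1972). Theorem 5 uses the commitment scheme of Naor (1991). To our knowledge, the constructions and bounds below are new.

## 3 Hiding Backward Steps

**Definition 3 (Polygonal Method).** Let $P$ be a random polygonal path in $[0,1]^n$ from $\mathbf 0$ to $\mathbf 1$, taking finitely many values. Its *polygonal method* is
$$A(x,x',F)=\mathbb E\,A^P(F\circ\Phi).$$

A polygonal method is an average of path methods, so it satisfies axioms 2–5. It satisfies ASI because an affine change of one feature leaves $F\circ\Phi$ unchanged. If $x,x'$ differ only in feature $i$, then $F\circ\Phi$ depends only on $y_i$, which gives sensitivity(a). If the law of $P$ is invariant under permutations of the features, the method is also symmetry preserving.

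We call a piece of $P$ *forward* if no coordinate decreases on it. All backward motion will take the following form.

**Definition 4 (Reset).** Let $B$ be an ordered set of features. Suppose the features outside $B$ are at a deterministic position $o$, and those in $B$ are at a random position $Z$. A *reset of $B$ from $Z$ to $Z'$* lowers the features of $B$ to zero one at a time, last to first. It then raises them to $Z'$, first to last.

Let $z_{\le i}$ and $z_{<i}$ be $z$ with all entries other than the indicated ones set to zero. A reset contributes nothing to features outside $B$. To $i\in B$ it contributes
$$h_i(Z')-h_i(Z),\qquad h_i(z)=F(o,z_{\le i})-F(o,z_{<i}).\tag{1}$$

**Lemma 1.** *Suppose $P$ consists of forward pieces and resets of $B$. Suppose that in each reset, $Z$ and $Z'$ have the same marginal law on every $k$ features. Let $F$ be a sum of $C^1$ terms that each depend on at most $k$ features of $B$. Then $A(F)$ equals the expected attribution collected on the forward pieces. In particular, $A$ satisfies NDP on the class of such $F$.*

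*Proof.* Each $h_i$ is a sum of functions of at most $k$ coordinates, so (1) has mean zero. Forward pieces give non-negative attributions to a non-decreasing model. Finally, the class is preserved by $F\mapsto F\circ\Phi$. ∎

## 4 NDP on Models of Bounded Interaction Order

### 4.1 The Exact Fraction That Paths Reproduce

Let $n=m+3$, and call the first three features the *hub*. Let $\mathcal H_k$ consist of the sums of $C^1$ terms that each depend on the hub and at most $k$ other features. Thus $\mathcal F_k\subseteq\mathcal H_k\subseteq\mathcal F_{k+3}$. Let $\mathcal H_k^+$ consist of such sums in which every term is non-decreasing.

**Theorem 2 (Sharp Bound).** *Let $1\le s\le k<m$ and $\rho=\binom ks\big/\binom ms$.*

1. *For every $\epsilon>0$, there are a polygonal method $A$ satisfying NDP on $\mathcal H_k$ and a smooth normalized $F\in\mathcal H_s^+$ such that*
$$A(F)=(1,0,\dots,0),\qquad A_1^\gamma(F)\le\rho+\epsilon\quad\text{for every monotone path }\gamma.$$
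2. *If $A$ satisfies completeness, linearity, dummy, and NDP on $\mathcal H_k$, then for every $F\in\mathcal H_s^+$ some monotone path has $A_1^\gamma(F)\ge\rho A_1(F)$.*

For $s=1$, the model has order four and $\rho=k/(n-3)$. So when $k=o(n)$, a method can assign everything to a feature that every monotone path nearly ignores. For $s=k$, the guaranteed fraction falls to $1/\binom mk$.

We outline the construction. The method visits many cosets of a Reed–Solomon code, moving between them by resets that $\mathcal H_k$ cannot detect. The model credits feature 1 whenever the other features certify membership in the current coset. A monotone path can change a bounded word only a bounded number of times. It must therefore present the same word for many cosets, and that word fits most of them in at most $k$ places. The proof is in Appendix A.

### 4.2 Quadratic Models

The model in Theorem 2 has low order but many terms. A constant gap already occurs for quadratic polynomials. The degree cannot be lowered, since completeness, linearity, and dummy determine the attributions of additive models.

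**Theorem 3 (Constant Gap on a Quadratic).** *There is a constant $c_0>0$ such that the following holds for all large $n$. There are a polygonal method $A$ satisfying NDP on $\mathcal F_{\lfloor c_0n\rfloor}$, a normalized non-decreasing quadratic polynomial $F$, and a set $U$ of features, such that*
$$\sum_{i\in U}A_i(F)\ \ge\ c_0+\sum_{i\in U}A_i^\gamma(F)\qquad\text{for every monotone path }\gamma.$$

The credit that a monotone path can give to $U$ is limited by the independence number of a certain graph. A single reset lets the method combine two incompatible independent sets. The proof is in Appendix B.

### 4.3 Adding Symmetry

The preceding methods are not claimed to be symmetry preserving. Adding that axiom does not restore the characterization, even when only the $n$-way interactions are exempt from NDP.

**Theorem 4 (Order $n-1$ Is Not Enough).** *For every $n\ge3$, there is a polygonal method that satisfies axioms 1–7 and NDP on $\mathcal F_{n-1}$, but agrees on $\mathcal F_2$ with no monotone ensemble.*

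Together with Theorem 1, this shows that for $n\geq 3$, NDP on $\mathcal F_k$ forces the path form on pairwise models exactly when $k=n$. The method enters a small central cube at an even vertex and leaves it from an odd vertex. The proof is in Appendix C.

Full symmetry does make the gap small. Call $A$ *anonymous* if relabeling the features of $F$ relabels $A(F)$ in the same way. The method of Theorem 4 is anonymous.

**Proposition 1.** *Let $A$ be anonymous and satisfy completeness, linearity, dummy, and NDP on $\mathcal F_k$. There is a monotone ensemble $A'$ such that $\|A(F)-A'(F)\|_1\le r(r-1)/k$ whenever $F$ is a normalized sum of non-decreasing $C^1$ terms of order $r\le k$.*

Thus anonymity cannot be added to Theorem 3, whose model is such a sum. The proof is in Appendix D.

## 5 NDP on Polynomial-Size Networks

Deep networks can have interactions of every order, but their size is limited. The *size* of a ReLU network with rational weights is the length of its binary description.

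The methods in this section use axis-parallel paths. Their attributions are sums of differences of model values, so they are defined on every model.

We assume that one-way functions secure against polynomial-size circuits exist. By Håstad et al. (1999), there is then a polynomial-time map $\mathrm{Gen}:\{0,1\}^\lambda\to\{0,1\}^{3\lambda}$ with the following property. Every polynomial-size circuit family has negligible advantage in distinguishing its output on a uniform seed from a uniform string.

**Theorem 5 (Failure at Polynomial Size).** *Under this assumption, fix an integer $d\ge1$. For all large $\lambda$, in dimension $n=8\lambda+1$, there are a polygonal method $A$ and a normalized non-decreasing ReLU network $F$ of polynomial size with these properties.*

1. *For every polynomial $p$ and all large $\lambda$, we have $A_i(x,x',G)\ge-1/p(\lambda)$ for all $i$, whenever $G:[0,1]^n\to[0,1]$ is a ReLU network that is non-decreasing from $x'$ to $x$ and $(x,x',G)$ has description length at most $p(\lambda)$.*
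2. *$A_1(F)=1$, while $A_1^\gamma(F)\le n^{-d}$ for every monotone path along which it is defined.*

The polynomial $p$ is chosen after $A$ and $F$. The networks on which NDP holds may therefore be larger than $F$ by any polynomial factor. The proof is in Appendix E.

## 6 Summary

The characterization of monotone ensembles depends on NDP for models far more complex than the one being explained. Its exact form needs interactions of order $n$, even to reach a conclusion about pairwise models. With NDP up to linear order, it can fail by a constant on a quadratic. For the hub classes, we found the exact fraction of an attribution that monotone paths must reproduce. Under a cryptographic assumption, the characterization also fails at polynomial size.

# Appendix

## A Proof of Theorem 2

Name the features $(c,u,v,z_1,\dots,z_m)$, so that feature 1 is $c$.

**The method.** Choose a prime $q\ge\max(m,2^{m+1}/\epsilon)$ and an integer $R\ge2mq/\epsilon$. Let $C\subset\mathbb F_q^m$ consist of the values of the polynomials of degree less than $k$ at $m$ distinct points. By interpolation, a uniform element of any coset of $C$ is uniform on every $k$ coordinates.

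There are $Q=q^{m-k}$ cosets. Let $T=RQ$, and let $C_1,\dots,C_T$ list all cosets in each of $R$ consecutive *rounds*. Identify $\mathbb F_q$ with the grid $\{0,1/q,\dots,(q-1)/q\}$.

For each $t$, choose distinct numbers $\xi_t(\pi)\in(0,1)$ for $\pi\in C_t$. Define the *gate*
$$w_t(\pi)=\Big(\frac{t-1+\xi_t(\pi)}T,\ \frac{t-\xi_t(\pi)}T\Big).$$
The gates of stage $t$ lie in the open square $(\frac{t-1}T,\frac tT)^2$, on the line $u+v=(2t-1)/T$.

Draw independent uniform $\pi_t\in C_t$. The path first raises $z$ to $\pi_1$. Stage $t$ begins at $c=u=v=(t-1)/T$, $z=\pi_t$, and has four steps.

1. Raise $(u,v)$ to $w_t(\pi_t)$.
2. Raise $c$ to $t/T$.
3. Raise $(u,v)$ to $(t/T,t/T)$.
4. If $t<T$, reset $z$ to $\pi_{t+1}$. If $t=T$, raise $z$ to $\mathbf 1$.

By Lemma 1, the resulting method satisfies NDP on $\mathcal H_k$.

**The model.** Choose $0<\delta<1/(2q)$ so small that, for each $t$, the sup-norm $\delta$-neighborhoods of the gates of stage $t$ lie in that stage's open square and are pairwise incomparable in the coordinatewise order.

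For each $t$ and each $s$-element set $S\subseteq[m]$, let
$$X_{t,S}=\{(w_t(\pi),\pi_S):\pi\in C_t\}.$$
Let $\theta_{t,S}(u,v,z_S)\in[0,1]$ be smooth, equal to 1 on $X_{t,S}$, and zero outside its $\delta$-neighborhood.

The gates of a stage have distinct first coordinates. So there is a polynomial $f_{t,S}$ that takes the value $\sum_{i\in S}\pi_i$ at the first coordinate of $w_t(\pi)$, for every $\pi\in C_t$. Put
$$g_{t,S}=u+v-\frac{2t-1}T+\eta\Big(\sum_{i\in S}z_i-f_{t,S}(u)\Big).$$
This function vanishes on $X_{t,S}$. For small $\eta>0$, its partial derivatives in $u,v,z_S$ are all at least $\eta$ on the cube.

Let $\sigma$ be smooth and non-decreasing, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Set
$$\varphi_t(c)=\sigma(Tc-t+1),\qquad G_{t,S}=\sigma\big(Mg_{t,S}+\varphi_t(c)\,\theta_{t,S}\big),$$
where $M\eta$ bounds the absolute values of all first partial derivatives of all $\theta_{t,S}$.

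Each $G_{t,S}$ is non-decreasing and takes values in $[0,1]$. On $X_{t,S}$ it rises from 0 to 1 as $c$ crosses $[\frac{t-1}T,\frac tT]$, so it is normalized. Let $F$ be the average of all the $G_{t,S}$. Then $F\in\mathcal H_s^+$ is smooth and normalized.

Step 2 of stage $t$ raises every $G_{t,S}$ by 1 and leaves the terms of other stages unchanged. No other step moves $c$. Hence $A_1(F)=1$. NDP and completeness now give $A(F)=(1,0,\dots,0)$.

**Monotone paths.** Fix a monotone path $\gamma$. Say that it *passes* $(t,S)$ if it meets $\{\theta_{t,S}>0\}$. We have $A_1^\gamma(G_{t,S})\le1$. This attribution is zero unless $\gamma$ passes $(t,S)$, because $\partial_cG_{t,S}$ vanishes wherever $\theta_{t,S}$ does. So $A_1^\gamma(F)$ is at most the fraction of pairs passed.

Let $\hat z$ be the nearest grid point to the $z$-part of $\gamma$, with ties rounded up. It is non-decreasing, so it changes fewer than $mq$ times. A pair in round $r$ can be passed only while $u\in(\frac{r-1}R,\frac rR)$. These are disjoint time intervals, so $\hat z$ is constant on all but at most $mq$ of them.

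Consider a round with $\hat z\equiv y$, and a stage $t$ in it. By incomparability, $\gamma$ enters the neighborhood of at most one gate $w_t(\pi)$. It can pass $(t,S)$ only if $\pi_S=y_S$. If $\pi$ agrees with $y$ in at most $k$ places, this holds for at most a fraction $\rho$ of the sets $S$.

At most $\binom m{k+1}q^{m-k-1}\le2^mQ/q$ words agree with $y$ in more than $k$ places. So at most a fraction $2^m/q$ of the cosets contain such a word. Altogether,
$$A_1^\gamma(F)\le\rho+\frac{2^m}q+\frac{mq}R\le\rho+\epsilon.$$

**The converse.** Write $F=\sum_{|S|=s}F_S$, where $F_S$ is non-decreasing and depends on the hub and $z_S$. For a $k$-element set $K\subset[m]$, let $F^K=\sum_{S\subseteq K}F_S$.

Restrict $A$ to models that depend only on the hub and $z_K$, holding the other input coordinates at 1 and the other baseline coordinates at 0. By dummy, this is a BAM in $k+3$ features that satisfies the hypotheses of Theorem 1. So some monotone path $\gamma_K$ in these features has $A_1^{\gamma_K}(F^K)\ge A_1(F^K)$.

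Extend $\gamma_K$ by raising the remaining features at the end. Since $F-F^K$ is non-decreasing, $A_1^{\gamma_K}(F)\ge A_1(F^K)$.

A uniform $K$ contains a given $S$ with probability $\rho$. Hence the average of $A_1(F^K)$ over $K$ is $\rho A_1(F)$, and some $K$ attains at least this value. ∎

## B Proof of Theorem 3

We use the following result of Gallager (1963). There is $\delta>0$ such that, for all large multiples $m$ of 6, some $(m/2)\times m$ matrix $H$ over $\mathbb F_2$ has three ones per column, six ones per row, and every set of at most $\delta m$ columns linearly independent. For uniform $\pi\in\mathbb F_2^{m/2}$, the word $\pi H$ is then uniform on every $k=\lfloor\delta m\rfloor$ coordinates.

There are at most $2^{m/2}$ words $\pi H$. A Hamming ball of radius $m/10$ has at most $2^{0.47m}$ points. So we may fix $b\in\mathbb F_2^m$ at distance more than $m/10$ from all these words.

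**The graph.** For each column $e$, create four groups of vertices, one in each of four layers. Every vertex carries a bit.

- In layer 1 there is a vertex for each assignment of bits to the three rows that meet $e$. It carries their sum.
- In each of layers 2 and 3 there are two vertices, carrying 0 and 1.
- In layer 4 there is again a vertex for each assignment to the three rows. It carries their sum plus $b_e$.

Join two distinct vertices in any of these cases:

- they are in the same group;
- they are both in layer 1, or both in layer 4, and their assignments disagree on a common row;
- they belong to the same column, lie in consecutive layers, and carry different bits.

The graph $(V,E)$ has $20m$ vertices. Every degree is at most $7+3\cdot5\cdot4+1=68$, and every vertex of layer 2 has degree 6.

An independent set has at most one vertex per group. Its assignments in layer 1 extend to some $\pi$, and those in layer 4 extend to some $\pi'$. If it meets all four groups of $e$, then $((\pi+\pi')H)_e=b_e$. This fails for at least $m/10$ columns. So the independence number satisfies
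$$\alpha\le4m-m/10.\tag{2}$$

**The model.** Take two features $u_v,y_v$ for each vertex, and let $U$ be the set of all $u_v$. Define
$$G(u,y)=\sum_v(u_v+y_v-u_vy_v)+\sum_v\sum_{v'\sim v}u_vy_{v'}.$$
Each summand is non-decreasing on the cube. Also $G(\mathbf 0)=0$, $G(\mathbf 1)=|V|+2|E|\le1380m$, and
$$\partial G/\partial u_v=1-y_v+\sum_{v'\sim v}y_{v'}.\tag{3}$$

**Monotone paths.** Given a monotone path $\gamma$, give each feature $f$ an independent random arrival time with distribution function $\gamma_f$. Ties have probability zero, and $\int\gamma_{f'}\,d\gamma_f$ is the probability that $f'$ arrives before $f$. By (3), the total attribution to $U$ is the expectation of
$$\#\{v:u_v\text{ before }y_v\}+\#\{(v,v'):v\sim v',\ y_{v'}\text{ before }u_v\}.$$

Fix an arrival order. Let $I$ be the set counted in the first term, and let $e(I)$ be the number of edges inside $I$. For adjacent $v,v'\in I$, the pairs $(v,v')$ and $(v',v)$ cannot both be counted. Otherwise $y_{v'},u_v,y_v,u_{v'},y_{v'}$ would arrive in that order. So the count is at most $|I|-e(I)+2|E|$.

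Deleting an endpoint of each edge inside $I$ shows that $|I|-e(I)\le\alpha$. Hence
$$\sum_{i\in U}A_i^\gamma(G)\le\alpha+2|E|.\tag{4}$$

**The method.** Draw independent uniform $\pi,\pi'$, and put $z=\pi H$ and $z'=\pi'H+b$. In each group of layers 1–3, select the vertex that agrees with $(\pi,z)$, and call the resulting set $I_1$. In each group of layers 2–4, select the vertex that agrees with $(z',\pi')$, and call this set $I_2$. Both sets are independent.

The path raises features from 0 to 1, one at a time, with one reset.

1. Raise $y_v$ for all $v\notin I_1$ in layers 1–3.
2. For each $v\in I_1$ in layers 1–2, raise $u_v$ and then $y_v$.
3. Raise the remaining $u_v$ of layer 1.
4. The features of layer 1 are now all 1, and those of layer 4 are all 0. In layers 2–3, the pair $(u_v,y_v)$ is $(0,1)$ for $v\notin I_1$. For $v\in I_1$, it is $(1,1)$ in layer 2 and $(0,0)$ in layer 3. Reset layers 2–3 to the same configuration with $I_2$ in place of $I_1$.
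5. Raise $y_v$ for all $v\notin I_2$ in layer 4.
6. For each $v\in I_2$ in layers 3–4, raise $u_v$ and then $y_v$.
7. Raise all remaining $u_v$.

Each feature in the reset starts as a fixed function of one bit $z_e$, and ends as the same function of $z'_e$. So Lemma 1 applies. The method satisfies NDP on $\mathcal F_k$, and $A(G)$ can be computed from the forward steps alone.

Whenever a forward step raises $u_v$, every neighbor $v'$ has $y_{v'}=1$. In steps 2 and 6 this follows from the independence of $I_1$ and $I_2$. In step 3, all $y$-features of layers 1–2 equal 1. In step 7, all $y$-features equal 1.

By (3), raising $u_v$ therefore earns $1+\deg v$ in steps 2 and 6, and $\deg v$ in steps 3 and 7. Steps 2 and 6 together make $4m$ such raises.

Each $u_v$ in layers 1, 3, and 4 is raised by exactly one forward step. Each group of layer 2 has two forward raises of $u$-features, and its two vertices have equal degree. Hence
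$$\sum_{i\in U}A_i(G)=4m+2|E|.$$

By (2) and (4), the model $F=G/G(\mathbf 1)$ has a gap of at least $1/13800$. For general $n$, take the largest multiple $m$ of 6 with $40m\le n$, and raise the unused features at the end. Any sufficiently small $c_0$ then works. ∎

## C Proof of Theorem 4

**The method.** For $w=0,\dots,n$, let $p^w$ have its first $w$ coordinates equal to $2/3$ and the rest equal to $1/3$. Choose $q^w\in(0,1/3)^n$ for even $w$, and $q^w\in(2/3,1)^n$ for odd $w$. Choose them so that all $n(n+1)$ coordinates are algebraically independent over $\mathbb Q$.

Let $w$ and $w'$ be the Hamming weights of a uniform even string and a uniform odd string in $\{0,1\}^n$. Let $\kappa,\kappa'$ be uniform permutations of the coordinates. The path is
$$\mathbf 0\to\kappa q^w\to\kappa p^w\ \xrightarrow{\ \text{reset}\ }\ \kappa'p^{w'}\to\kappa'q^{w'}\to\mathbf 1.$$
The reset involves all features, in a uniformly random order. All random choices are independent, and the other four pieces are straight and forward.

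The law of the path is permutation invariant, so axioms 1–7 hold. Even and odd strings are both uniform on every $n-1$ coordinates. So Lemma 1, applied for each order of the reset, gives NDP on $\mathcal F_{n-1}$.

**Reduction to connectivity.** A *type* is a pair $s=(w,a)$, where the *anchor* $a$ lies in $\{\mathbf 0,p^w\}$ for even $w$ and in $\{p^w,\mathbf 1\}$ for odd $w$. The segment $[a,q^w]$ has the positive direction $d^s=\pm(q^w-a)$.

The two anchors of a given $w$ differ in every coordinate. So the numbers $d^s_\alpha$ are pairwise non-proportional linear polynomials in the coordinates of the $q^w$. By unique factorization, they are multiplicatively independent.

Let $\Lambda\subset\mathbb R^2$ be the union of the projections of these segments onto all ordered pairs of distinct coordinates $(\alpha,\beta)$. Give each projection the *label* $(s,\alpha,\beta)$. Define
$$K=\{y:(y_i,y_j)\in\Lambda\text{ for all }i<j\}.$$

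The set $\Lambda$ is compact and symmetric, so it is the zero set of a smooth symmetric function $\psi\ge0$. For $i\ne j$, let
$$F^{ij}(y)=\int_0^{y_i}\psi(t,y_j)\,dt.$$
Then $F^{ij}\in\mathcal F_2$. All forward pieces project into $\Lambda$, so Lemma 1 gives $A_i(F^{ij})=0$.

Suppose a monotone ensemble agrees with $A$ on $\mathcal F_2$. The attributions $A_i^\gamma(F^{ij})$ are non-negative, so some monotone path makes all of them zero. For that path,
$$\int\psi(\gamma_i,\gamma_j)\,d(\gamma_i+\gamma_j)=0\qquad(i\ne j).$$
The point $(\gamma_i,\gamma_j)$ is a continuous function of $\gamma_i+\gamma_j\in[0,2]$, so it stays in $\Lambda$. Thus $\gamma$ joins $\mathbf 0$ to $\mathbf 1$ inside $K$. We show that no path does.

**The pieces of $K$.** Choosing a label for each pair $i<j$ defines a compact convex subset of $K$, and $K$ is the finite union of these sets. In each of them $y_1$ determines $y$. So each is empty, a point, or a segment. Give $(j,i)$ the reverse of the label of $(i,j)$.

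Consider a segment $L$ of positive length, with direction $v$. If $(i,j)$ has label $(s,\alpha,\beta)$, then $v_i/v_j=d^s_\alpha/d^s_\beta$. These ratios multiply to 1 around any three indices. By multiplicative independence, no type occurs exactly once on a triangle. So each triangle has a single type, and hence all pairs have the same type $s=(w,a)$.

Write $d=d^s$, and write $v_j/v_1=d_{\alpha_j}/d_{\beta_j}$ for $j\ge2$. For distinct $j,l\geq2$, the ratio $v_j/v_l$ is also a ratio of two distinct entries of $d$. So exactly one of $\alpha_j=\alpha_l$ and $\beta_j=\beta_l$ holds.

If two of the pairs $(\alpha_j,\beta_j)$ share their second entry, every other pair shares it too, since it cannot match both first entries. The same holds with the entries exchanged. So there is a permutation $\tau$ for which one of two cases holds, after rescaling $v$.

*Case 1: $v_i=d_{\tau i}$ for all $i$.* The label of $(i,j)$ must be $(s,\tau i,\tau j)$. So for $y\in L$, the ratio $(y_i-a_{\tau i})/d_{\tau i}$ does not depend on $i$. The line through $L$ therefore contains a permutation of $a$.

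*Case 2: $v_i=1/d_{\tau i}$ for all $i$.* The label of $(i,j)$ must be $(s,\tau j,\tau i)$. So for $y\in L$,
$$d_{\tau i}y_i-d_{\tau j}y_j=d_{\tau i}a_{\tau j}-d_{\tau j}a_{\tau i}.$$
Summing around a triangle gives
$$d_{\tau i}(a_{\tau j}-a_{\tau l})+d_{\tau j}(a_{\tau l}-a_{\tau i})+d_{\tau l}(a_{\tau i}-a_{\tau j})=0.$$
The entries of $d$ are linearly independent over $\mathbb Q$, so all entries of $a$ are equal. Then $d_{\tau i}(y_i-a_1)$ does not depend on $i$, and the line through $L$ contains $a$.

In both cases $L\subset b+\mathbb Rv$, where $b$ is a permuted anchor. Call $L$ *even* or *odd* according to $w$.

**Even and odd pieces are disjoint.** Let $b+\mathbb Rv$ and $b'+\mathbb Rv'$ carry an even piece and an odd piece. The points $b,b'$ are rational and distinct. Since the two pieces have different $w$, the $2n$ entries of $v,v'$ are algebraically independent.

If the lines met, the matrix with columns $b-b',v,v'$ would have rank at most 2. Choose three rows, including one where $b-b'$ is nonzero. The corresponding minor is a nonzero rational polynomial in the entries of $v,v'$, so it does not vanish. Hence the lines are disjoint.

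Each such line contains only one rational point. So odd pieces miss $\mathbf 0$, and even pieces miss $\mathbf 1$.

Thus $K$ is the disjoint union of a compact even part, a compact odd part, and a finite set. A connected subset with more than one point lies in one of the first two parts. It cannot contain both $\mathbf 0$ and $\mathbf 1$, which is the required contradiction. ∎

## D Proof of Proposition 1

We sample with replacement, as in Diaconis and Freedman (1980). By Theorem 1, the restriction of $A$ to models of the first $k$ features is a monotone ensemble, with some measure $\mu$. Draw $\gamma\sim\mu$ and an independent uniform map $\kappa:[n]\to[k]$. Let $A'$ be the ensemble of the paths $(\gamma_{\kappa(1)},\dots,\gamma_{\kappa(n)})$.

Let $F_S$ be a non-decreasing term that depends on a set $S$ of at most $r$ features. The map $\kappa$ is injective on $S$ with probability at least $1-\binom r2/k$. Given such a $\kappa$, anonymity shows that the expected path attribution of $F_S$ is $A(F_S)$. For any other $\kappa$, it is non-negative.

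Summing over the terms gives $A'_i(F)\ge(1-\binom r2/k)A_i(F)$ for all $i$. Both $A(F)$ and $A'(F)$ are probability vectors, so their $\ell_1$ distance is at most $2\binom r2/k$. ∎

## E Proof of Theorem 5

Let $T=n^d$. Choose $b_1,\dots,b_T\in\{0,1\}^{3\lambda}$ so that the sets $b_t\oplus\mathrm{Gen}(\{0,1\}^\lambda)$ are pairwise disjoint. For large $\lambda$ this can be done greedily, since each $b_t$ must avoid at most $T2^{2\lambda}<2^{3\lambda}$ strings.

The features are $c\in[0,1]$, $w\in[0,1]^{2\lambda}$, and $z\in[0,1]^{6\lambda}$. For a bit string $\zeta$, write $\zeta^*=(\zeta,\mathbf 1-\zeta)$. For a seed $r\in\{0,1\}^\lambda$, put
$$w_t(r)=\frac{(t-1)\mathbf 1+r^*}T,\qquad z_t(r)=(b_t\oplus\mathrm{Gen}(r))^*.$$

**The method.** Draw independent uniform seeds $r_1,\dots,r_T$, and raise $z$ to $z_1(r_1)$. In stage $t$, raise $w$ to $w_t(r_t)$, then $c$ to $t/T$, and then $w$ to $(t/T)\mathbf 1$. If $t<T$, reset $z$ to $z_{t+1}(r_{t+1})$. If $t=T$, raise $z$ to $\mathbf 1$. All features move one at a time.

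**Proof of part 1.** The network $G\circ\Phi$ is non-decreasing and has polynomial size. Forward pieces contribute non-negatively. By (1), reset $t$ contributes
$$\mathbb E\,h(z_{t+1}(r_{t+1}))-\mathbb E\,h(z_t(r_t))$$
to a given feature of $z$, and nothing to the other features. Here $h\in[-1,1]$ is a difference of two network values at rational points. On Boolean inputs it is computed exactly by a polynomial-size circuit.

Let $\zeta$ be uniform on $\{0,1\}^{3\lambda}$. We claim that for large $\lambda$, both expectations are within $1/(2Tp(\lambda))$ of $\mathbb E\,h(\zeta^*)$. The claim is uniform over the triple $(x,x',G)$, the feature, and $t$.

Suppose it fails for infinitely many $\lambda$, and fix a violating choice for each. Since $\mathbb E\,h=-1+\int_{-1}^1\Pr(h>a)\,da$, some test $h>a$ has advantage at least $1/(4Tp(\lambda))$. We may take $a$ among the values of $h$, so it has polynomial length. Hard-wiring these choices and the relevant shift, $b_t$ or $b_{t+1}$, gives a polynomial-size distinguisher for $\mathrm{Gen}$. This contradicts the assumption.

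So each reset contributes at least $-1/(Tp(\lambda))$. There are fewer than $T$ resets, and part 1 follows.

**The model.** Let $\sigma(a)=\min(1,\max(0,a))$. Take a polynomial-size Boolean circuit that accepts $(r,z)$ exactly when $z=z_t(r)$. Replace AND, OR, and NOT by $\min$, $\max$, and $a\mapsto1-a$. This gives a ReLU network $N_t$ that agrees with the circuit on Boolean inputs and is 1-Lipschitz in the sup norm.

Round a real input to the nearest Boolean input, with ties rounded up. By induction over the gates, a real value above $1/2$ corresponds to the Boolean value 1, and a real value below $1/2$ to the Boolean value 0. So $N_t>1/2$ implies that the circuit accepts the rounded input.

Let $\tilde r_t(w)=(\sigma(Tw_j-t+1))_{j\le\lambda}$, and define
$$\theta_t(w,z)=\sigma\big(2N_t(\tilde r_t(w),z)-1\big),$$
$$g_t(w,z)=\sum_jw_j+\sum_jz_j-\frac{(2t-1)\lambda}T-3\lambda,$$
$$G_t=\sigma\Big(2Tg_t+\min\{\theta_t,\ \sigma(Tc-t+1)\}\Big),\qquad F=\frac1T\sum_{t=1}^TG_t.$$

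The function $\theta_t$ is $2T$-Lipschitz in each coordinate, so $G_t$ is non-decreasing. At every point $(w_t(r),z_t(r))$ we have $g_t=0$ and $\theta_t=1$. There $G_t$ rises from 0 to 1 as $c$ crosses $[\frac{t-1}T,\frac tT]$. Hence $F$ is a normalized non-decreasing ReLU network of polynomial size.

**Proof of part 2.** While $c\in(\frac{t-1}T,\frac tT)$, only the term $G_t$ varies with $c$. Each stage of the method therefore credits $c$ with exactly $1/T$, so $A_1(F)=1$. In the same range of $c$, wherever the derivative exists,
$$0\le\partial_cF\le\mathbb 1\{\theta_t>0\}.$$

If $\theta_t>0$, then the rounding of $z$ equals $z_t(r)$ for some seed $r$, and so it has Hamming weight $3\lambda$. Along a monotone path the roundings of $z$ form a chain, which contains at most one string of that weight. By the choice of the $b_t$, this string can belong to only one stage $t$.

So the path collects credit for $c$ only while $c$ lies in a single interval of length $1/T$, and at rate at most 1. Hence $A_1^\gamma(F)\le1/T=n^{-d}$. ∎
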